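# The Minimum Increment of f-Divergences for Several Hypotheses and a General Divergence Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider two Blackwell-ordered experiments with $M$ hypotheses, and two $f$-dissimilarities ($f$-divergences of $M$ measures) $\mathsf I_F$ and $\mathsf I_G$. We minimize the increment of $\mathsf I_F$ when both values of $\mathsf I_G$ are prescribed. For $M=2$ and the total variation distance, Gushchin reduced this problem to a sample space of four points. We show that $M(M+2)$ points always suffice, and we find the least number that suffices for all $F$ in three cases. It is $M^2+M-1$ if $M\ge3$ and $\mathsf I_G$ is the probability of correct decision under the uniform prior. It is $4$, $6$, $7$ or $8$, by an explicit criterion, if $M=2$ and $\mathsf I_G$ is bounded and nonconstant. It is $M(M+2)$ if $G$ is finite and strictly convex on the simplex. When the probabilities of correct decision under the uniform prior are given, we also find the minimum increment of every $f$-information with $f(0)<\infty$: it is the convex envelope of an explicit function of two variables.

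**Keywords:** comparison of experiments, $f$-dissimilarity, data processing inequality, Bayes error, majorization.

**Mathematics Subject Classification:** 62B15, 62B10, 94A17, 26D15.

## 1. INTRODUCTION AND MAIN RESULTS

Fix $M\ge2$. An experiment, or model, is a collection $\mathbb E=(\Omega,\mathscr F,\mathsf P_1,\dots,\mathsf P_M)$ of $M$ probability measures on one measurable space. Let $p_i$ be their densities with respect to a dominating measure $\mu$, and put $\bar{\mathsf P}=M^{-1}\sum_i\mathsf P_i$. Write $\Delta$ for the simplex of probability vectors in $\mathbb R^M$, and let $\pi=(1/M,\dots,1/M)$. The *posterior* of $\mathbb E$ is the random vector
$$X=(p_1,\dots,p_M)/(p_1+\dots+p_M),$$
considered under $\bar{\mathsf P}$. Its mean is $\pi$, and every distribution on $\Delta$ with mean $\pi$ is the law of a posterior.

We write $\mathbb E_1\succeq\mathbb E_0$ if $\mathbb E_1$ is at least as informative as $\mathbb E_0$ in Blackwell's sense. This holds if and only if the two posteriors can be realized on one probability space so that
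$$\mathsf E(X_1\mid X_0)=X_0,\tag{1.1}$$
see [2, 17, 18]. For $M=2$ this order coincides with comparison by testing problems. The basic example is a model $\mathbb E_0$ obtained from a finite model $\mathbb E_1$ by merging sample points.

Let $\mathcal C$ be the class of convex, lower semicontinuous, positively homogeneous functions $F\colon[0,\infty)^M\to(-\infty,+\infty]$ that vanish at $0$ and are finite on $(0,\infty)^M$. Such a function is determined by its restriction to $\Delta$. If it is finite everywhere, it is continuous [13, Theorem 10.2]. Put
$$\mathsf I_F(\mathbb E):=\mathsf EF(X)=\frac1M\int F(p_1,\dots,p_M)\,d\mu .$$
Up to the factor $1/M$, this is the $f$-dissimilarity of Györfi and Nemetz [8]. Three cases are of particular interest.

- If $M=2$ and $F(x)=2x_2f(x_1/x_2)$ with $f$ convex, then $\mathsf I_F$ is the $f$-divergence $\mathsf I_f(\mathsf P_1,\mathsf P_2)$. For $M=2$, every member of $\mathcal C$ has this form.
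- If $F(x)=\sum_i\varphi(x_i)$ on $\Delta$ with $\varphi(t)=f(Mt)/M$, then $\mathsf I_F$ is the *$f$-information* $M^{-1}\sum_i\mathsf I_f(\mathsf P_i,\bar{\mathsf P})$.
- If $G(x)=\max_ix_i$, which we abbreviate to $G=\max$, then $\mathsf I_G$ is the maximal probability of correct decision under the uniform prior. For $M=2$ it equals $\frac12+\frac14\|\mathsf P_1-\mathsf P_2\|$.

By (1.1), $\mathsf I_F(\mathbb E_1)\ge\mathsf I_F(\mathbb E_0)$ whenever $\mathbb E_1\succeq\mathbb E_0$. Given $F,G\in\mathcal C$ and real numbers $v_0\le v_1$, we study
$$\inf\big(\mathsf I_F(\mathbb E_1)-\mathsf I_F(\mathbb E_0)\big)\tag{1.2}$$
over all *admissible* pairs, that is, pairs with
$$\mathbb E_1\succeq\mathbb E_0,\qquad \mathsf I_F(\mathbb E_0)<\infty,\qquad \mathsf I_G(\mathbb E_0)=v_0,\qquad \mathsf I_G(\mathbb E_1)=v_1.$$
Throughout, $\inf\varnothing=+\infty$.

The closest earlier work is that of Gushchin [6], who solved the case $M=2$, $G=\max$. Suppose that $f(1)=0$ and that admissible pairs exist. Put $V_i=2v_i-1$ and $\Phi(x,y)=yf(x/y)$, extended to the boundary by lower semicontinuity. He proved that (1.2) equals
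$$\inf_{0\le a\le1-V_1}\big[\Phi(1-a-V_0,1-a-V_1)+\Phi(a,a+V_1-V_0)\big],\tag{1.3}$$
and that it is enough to consider models $\mathbb E_1$ on four points.

For a *single* dichotomy, Harremoës and Vajda [9] and Guntuboyina, Saha and Schiebinger [5] reduced problems with general divergence constraints to finite sample spaces. Sason [15] compared increments of $f$-divergences with those of the $\chi^2$-divergence. For several hypotheses, lower bounds on the loss of Shannon information in terms of excess Bayes risk appear in [7, 16].

Here we remove both restrictions in [6], namely $M=2$ and $G=\max$, and determine what replaces the number four. We first need some definitions.

A *block* is a finite nonempty family $B=(y^1,\dots,y^k)$ of nonzero vectors in $[0,\infty)^M$ at which $F$ and $G$ are finite. Put
$$z(B)=\sum_jy^j,\qquad u_0(B)=G(z(B)),\qquad u_1(B)=\sum_jG(y^j),$$
$$d(B)=\sum_jF(y^j)-F(z(B))\ge0.$$
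A *system* is a finite family of blocks $B_1,\dots,B_n$ such that
$$\sum_lz(B_l)=\pi,\qquad\sum_lu_0(B_l)=v_0,\qquad\sum_lu_1(B_l)=v_1.\tag{1.4}$$
Its *cost* is $\sum_ld(B_l)$.

Every system defines an admissible pair whose increment equals the cost. Indeed, let $\mathbb E_1$ have one sample point for each vector $y$ of the system, with $\mathsf P_i$-mass $My_i$, and obtain $\mathbb E_0$ by merging the points within each block.

Call a block *indecomposable* if the equality
$$G\Big(\sum_jt_jy^j\Big)+G\Big(\sum_j(1-t_j)y^j\Big)=G(z(B)),\qquad t\in[0,1]^k,\tag{1.5}$$
holds only when $t_1=\dots=t_k$. Let $L_{F,G}(v_1,v_0)$ be the infimum of the cost over systems of at most $M+2$ indecomposable blocks.

For $M=2$ we write $G(x)=2x_2g(x_1/x_2)$. We denote by $S_g$ the set of points of $(0,\infty)$ in no neighbourhood of which $g$ is affine, that is, the support of the measure $g''$.

**Proposition 1.1.** *Let $B=(y^1,\dots,y^k)$ be indecomposable and let $z=z(B)$.*

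(i) *The vectors $y^j$ are linearly independent. In particular, $k\le M$.*

(ii) *If $G=\max$, then at least $k$ coordinates of $z$ are maximal.*

(iii) *If $M=k=2$, then $z_1/z_2\in S_g$.*

**Theorem 1.1.** *For all $F,G\in\mathcal C$ and $v_0\le v_1$, the infimum (1.2) equals $L_{F,G}(v_1,v_0)$.*

Let $N(G)$ be the least $N$ with the following property: for all $F\in\mathcal C$ and all $v_0\le v_1$, the infimum (1.2) is unchanged when $\mathbb E_1$ is restricted to models on at most $N$ points. The two statements above give $N(G)\le M(M+2)$. Our main result gives exact values.

**Theorem 1.2.** (i) *If $M\ge3$ and $G=\max$, then $N(G)=M^2+M-1$.*

(ii) *If $M=2$ and $G\in\mathcal C$ is finite and not linear, then*
$$N(G)=\begin{cases}4&\text{if }|S_g|=1,\\ 6&\text{if }|S_g|=2,\\ 8&\text{if }|S_g|\ge4\text{ and }S_g\text{ meets both }(0,1)\text{ and }(1,\infty),\\ 7&\text{otherwise.}\end{cases}$$

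(iii) *If $G\in\mathcal C$ is finite and strictly convex on $\Delta$, then $N(G)=M(M+2)$.*

*In each case $N(G)$ points suffice even if $\mathbb E_0$ is required to be obtained from $\mathbb E_1$ by merging points.*

**Remark 1.1.** For $M=2$ and $G=\max$ we have $S_g=\{1\}$, and the proof leaves at most one two-point block and two one-point blocks. The two-point block has $(\mathsf P_1,\mathsf P_2)$-masses $(b-a,\,b-a-V_1+V_0)$ and $(a,\,a+V_1-V_0)$. The one-point blocks carry the whole distance $V_0$, so $b\le1-V_0$. The cost is nonincreasing in $b$, and letting $b\uparrow1-V_0$ leads to (1.3).

By part (ii), this situation is exceptional. Among bounded nonconstant divergences, the four-point reduction holds for all $f$ only when $g(t)$ is a multiple of some $|t-t_0|$ plus an affine function. If Hellinger distances are prescribed, for example, some $f$ requires eight points.

For symmetric $F$ and $G=\max$ the infimum can be evaluated further. Let
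$$D=\{(s,a):1/M\le a\le s\le1\}.$$
For $c\colon D\to[0,\infty]$, let $\operatorname{conv}c$ be the largest convex minorant of $c$. Its value at a point is the infimum of $\sum w_lc(s_l,a_l)$ over representations of that point as a convex combination $\sum w_l(s_l,a_l)$, and three terms suffice [13, Corollary 17.1.5].

Let $A_m$ replace each of the first $m$ coordinates of a vector by their mean. Put
$$c_F(s,a)=\inf\big(F(x)-F(A_mx)\big),$$
where the infimum is over $1\le m\le M$ and $x\in\Delta$ with $s=x_1\ge\dots\ge x_M$ and $x_1+\dots+x_m=ma$.

**Theorem 1.3.** *Let $G=\max$ and $(v_1,v_0)\in D$.*

(i) *If $F\in\mathcal C$ is finite and invariant under permutations of coordinates, then $L_{F,G}(v_1,v_0)=(\operatorname{conv}c_F)(v_1,v_0)$.*

(ii) *If $F(x)=\sum_i\varphi(x_i)$ on $\Delta$, where $\varphi\colon[0,1]\to\mathbb R$ is convex and continuous, then $L_{F,G}(v_1,v_0)=(\operatorname{conv}c_\varphi)(v_1,v_0)$. Here, with $m=\lfloor1/a\rfloor$,*
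$$c_\varphi(s,a)=\begin{cases}\varphi(s)+(m-1)\,\varphi\Big(\dfrac{ma-s}{m-1}\Big)-m\varphi(a)&\text{if }s\le ma,\\[4pt]+\infty&\text{otherwise,}\end{cases}$$
*and the middle term is omitted when $m=1$.*

Formula (1.3) contains Vajda's bounds [19] as boundary cases. In the same way, the edges $v_0=1/M$ and $v_1=1$ of $D$ give the known Fano-type inequality and its reverse; compare [1, 3, 4].

**Corollary 1.1.** *In the setting of Theorem 1.3 (ii), the infimum of $\mathsf I_F(\mathbb E)$ given $\mathsf I_G(\mathbb E)=v\in[1/M,1]$ is*
$$\varphi(v)+(M-1)\varphi\Big(\frac{1-v}{M-1}\Big).$$
*The supremum is the value at $v$ of the least concave majorant of the points $\big(1/m,\ m\varphi(1/m)+(M-m)\varphi(0)\big)$, $1\le m\le M$.*

**Example 1.1.** Let $\varphi(t)=t^2$. For $m\ge2$ and $s\le ma$ we have $c_\varphi(s,a)=(s-a)^2/(1-1/m)$. Hence $c_\varphi$ dominates the convex function $(s-a)^2/(1-a)$, taken to be $0$ at $(1,1)$. The two functions agree at $(1,1)$ and on the edge $a=1/M$, and the second is affine on each segment joining $(1,1)$ to that edge. It is therefore the envelope. For $J(\mathbb E)=M^{-1}\sum_i\chi^2(\mathsf P_i,\bar{\mathsf P})$ we obtain
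$$J(\mathbb E_1)-J(\mathbb E_0)\ge\frac{M(v_1-v_0)^2}{1-v_0},$$
and this is sharp for every $M$ and every $(v_1,v_0)\in D$ with $v_0<1$.

**Example 1.2.** On the two edges in Corollary 1.1, the extremal $X_0$ can be taken to be uniform on a random subset of the hypotheses. This can fail inside $D$. Let $M=3$ and $\varphi(t)=\operatorname{dist}(t,[0.3,0.5])^2$. Then $L_{F,G}(0.5,0.4)=c_\varphi(0.5,0.4)=0$.

Suppose that the increment is zero and $X_0$ is uniform on a random subset. Equality in Jensen's inequality forces coordinates equal to $0$, $1/2$ or $1$ to stay fixed, and coordinates equal to $1/3$ to stay in $[0.3,0.5]$. Hence $v_1-v_0\le0.4-1/3<0.1$.

## 2. PROOFS

The argument in [6] uses power functions, which are specific to two hypotheses. We work with the martingale (1.1) instead. Theorem 1.1 is an extreme point argument in the spirit of [5, 9], applied conditionally on $X_0$. The lower bounds in Theorem 1.2 come from Lemma 2.1, which constructs a function $F$ with a prescribed unique minimizer. In Theorem 1.3, the idea of averaging ordered posteriors is borrowed from the majorization approach to Fano's inequality [10, 14].

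We use three standard facts.

**(R)** If an integrable random vector in $\mathbb R^q$ lies in a set $A$ almost surely, then its mean is a finite convex combination of points of $A$ (Richter [12]).

**(LP)** A linear function bounded below on a nonempty set $\{t\ge0:At=b\}$ attains its minimum at a point whose positive coordinates correspond to linearly independent columns of the matrix $A$.

**(M)** Let $z,z'\in\Delta$. Suppose that, for each $j$, the sum of the $j$ largest coordinates of $z$ does not exceed the corresponding sum for $z'$. Then $z$ is a convex combination of permutations of $z'$ [11].

*Proof of Proposition 1.1.* Suppose that $\eta\in\mathbb R^k$ and that $\tau\mapsto G(z+\tau\sum_j\eta_jy^j)$ is affine near $0$. Then $t_j=(1+\tau\eta_j)/2$ satisfies (1.5) for small $\tau$. Consequently,
$$\eta_1=\dots=\eta_k.\tag{2.1}$$

(i) If $\sum_j\eta_jy^j=0$, then (2.1) holds. Thus $\eta_1z=0$, and so $\eta=0$.

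(ii) Let $T$ be the set of indices of the maximal coordinates of $z$. The vectors $\eta$ for which $\sum_j\eta_jy^j$ has equal coordinates on $T$ form a space of dimension at least $k-|T|+1$. All of them satisfy (2.1), so $k\le|T|$.

(iii) By (i), both coordinates of $z$ are positive. If $z_1/z_2\notin S_g$, then $G$ is linear near $z$. In that case (2.1) would hold for every $\eta\in\mathbb R^2$, which is impossible. □

*Proof of Theorem 1.1.* Every system defines an admissible pair, so (1.2) is at most $L_{F,G}(v_1,v_0)$. For the converse, take an admissible pair realized as in (1.1). We may assume that $\mathsf I_F(\mathbb E_1)<\infty$. Since $F$ and $G$ are bounded below on $\Delta$, the variables $F(X_i)$ and $G(X_i)$ are then integrable.

*Step 1: a finite system.* Let $\rho_z$ be the conditional law of $X_1$ given $X_0=z$. For almost every $z$, it has mean $z$ and integrates $F$ and $G$. Apply (R) to
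$$\Big(X_0,\ F(X_0),\ G(X_0),\ \int F\,d\rho_{X_0},\ \int G\,d\rho_{X_0}\Big).$$
This gives finitely many such points $z^l$, with weights $w_l>0$, that reproduce the mean of this vector. For each $l$, apply (R) to $(x,F(x),G(x))$ under $\rho_{z^l}$, obtaining points $x^{lj}$ with weights $\beta_{lj}>0$. The blocks $B_l=(w_l\beta_{lj}x^{lj})_j$ form a system with cost $\mathsf I_F(\mathbb E_1)-\mathsf I_F(\mathbb E_0)$.

*Step 2: indecomposable blocks.* For a block $B=(y^1,\dots,y^k)$ put $\psi(t)=G(\sum_jt_jy^j)$ and $\mathbf 1=(1,\dots,1)$. The set
$$C=\{(t,r):t\in[0,\infty)^k,\ r\ge\psi(t)\}$$
is a closed convex cone containing no line. By [13, Theorem 18.5], $(\mathbf 1,\psi(\mathbf 1))$ is a finite sum of nonzero vectors $(t^i,r_i)$ on extreme rays of $C$. Since
$$\psi(\mathbf 1)\le\sum_i\psi(t^i)\le\sum_ir_i=\psi(\mathbf 1),$$
we have $r_i=\psi(t^i)$, and in particular $t^i\ne0$.

Let $B^i$ consist of the nonzero vectors among $t^i_1y^1,\dots,t^i_ky^k$. It is indecomposable, because a nonconstant solution of (1.5) for $B^i$ would split $(t^i,r_i)$ into two elements of $C$ that are not both on its ray. Replacing $B$ by the blocks $B^i$ preserves (1.4) and the sum of the values $F(y)$. Also $\sum_iF(z(B^i))\ge F(z(B))$, so the cost does not increase.

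*Step 3: the number of blocks.* Multiply all vectors of $B_l$ by a factor $t_l\ge0$. The cost and the $M+2$ equations (1.4) are linear in $(t_l)$. By (LP), without increasing the cost, we obtain a system of indecomposable blocks in which
$$\text{the vectors }\big(z(B_l),u_0(B_l),u_1(B_l)\big)\text{ are linearly independent.}\tag{2.2}$$
Such a system has at most $M+2$ blocks. □

Let $e_1,\dots,e_M$ be the vertices of $\Delta$, and let $\pi_T$ be the uniform distribution on $T\subseteq\{1,\dots,M\}$.

**Lemma 2.1.** *Let $G\in\mathcal C$ be finite. Let $\gamma=\ell-cG$, where $\ell$ is affine and $c\ge0$. Suppose that $\gamma\ge0$ on $\Delta$ and that its zero set $Z$ in $\Delta$, possibly empty, consists of vertices. Let $z^1,\dots,z^n\in\Delta$, $n\ge1$, be distinct points with positive coordinates, and put $W=Z\cup\{z^1,\dots,z^n\}$. For each $l$, let $T_l\subseteq\{1,\dots,M\}$ have at least two elements, and put $\xi^{lj}=e_j-\pi_{T_l}$ for $j\in T_l$. Assume the following.*

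(a) *$\pi=\sum_{z\in W}w_zz$ with all $w_z>0$.*

(b) *The vectors $(z,G(z))$, $z\in W$, have rank at least $|W|-1$.*

(c) *For each $l$ there is a function $G_l\ge0$ on $\Delta$, differing from $G$ by an affine function, whose only zero in $\Delta\cap(z^l+\operatorname{span}\{\xi^{lj}:j\in T_l\})$ is $z^l$.*

(d) *For distinct $i,j\in T_l$ and all small $t,t'>0$, the function $G$ is not affine on the segment from $z^l+t\xi^{li}$ to $z^l+t'\xi^{lj}$.*

*Then $N(G)\ge|Z|+\sum_l|T_l|$.*

*Proof. Step 1: small simplices.* For $\lambda_l>0$ put
$$\omega_l=\lambda_lG_l-\gamma .$$
This is $(\lambda_l+c)G$ plus an affine function, so it is convex. It is negative at $z^l$. By (c), for large $\lambda_l$ it has exactly one zero $x^{lj}\in\Delta$ on each ray $\{z^l+t\xi^{lj}:t>0\}$, and $x^{lj}\to z^l$ as $\lambda_l\to\infty$.

Up to a factor, the only linear relation among the $\xi^{lj}$ is $\sum_j\xi^{lj}=0$. Hence the $x^{lj}$ are the vertices of a simplex $\Sigma_l$, and $z^l=\sum_j\beta_{lj}x^{lj}$ for a unique probability vector $(\beta_{lj})_j$, all of whose entries are positive. By (d) and convexity, $\omega_l<0$ in the interior of each edge of $\Sigma_l$. Therefore
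$$\omega_l<0\ \text{ on }\Sigma_l\text{, except at the vertices, where }\omega_l=0.\tag{2.3}$$

Put $\delta(z)=0$ for $z\in Z$, and
$$\delta(z^l)=\sum_j\beta_{lj}G(x^{lj})-G(z^l)=\sum_j\beta_{lj}G_l(x^{lj}).$$
This number is positive and tends to $0$ as $\lambda_l\to\infty$.

Choose the $\lambda_l$ so large that every point of $\Sigma_l$ has positive coordinates and is strictly closer to $z^l$, in the Euclidean norm, than to any other $z^{l'}$. We can also ensure that
$$\text{the vectors }(z,G(z),\delta(z)),\ z\in W,\text{ are linearly independent.}\tag{2.4}$$
Indeed, by (b), the vectors $(z,G(z))$ satisfy at most one nontrivial relation up to a factor. Such a relation involves some $z^l$, since the vertices of $\Delta$ are linearly independent. If the numbers $\delta(z)$ also satisfy it, increase this one $\lambda_l$ so as to change $\delta(z^l)$.

*Step 2: the function $F$.* For $R>0$, the functions $b_l(x)=R(\|x\|^2-\|x-z^l\|^2)$ are affine. On $\Delta$ define
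$$h_0=\max_l\big(b_l+\operatorname{dist}(\cdot,\Sigma_l)\big),\qquad h=\max\Big\{h_0,\ \max_l(b_l-\omega_l)\Big\}.$$
On $\Sigma_l$, each difference $b_l-b_{l'}$ with $l'\ne l$ is at least a positive constant times $R$. In view of (2.3), we can therefore fix $R$ so large that
$$h=b_l-\omega_l\quad\text{on }\Sigma_l\quad\text{for every }l.\tag{2.5}$$
Moreover, $h\ge b_l$ on $\Delta$. Equality at $x$ requires both $x\in\Sigma_l$ and $\omega_l(x)\ge0$, so it holds exactly at the vertices of $\Sigma_l$.

Let $\Lambda=c+\max_l\lambda_l$ and $F=\Lambda G+h$ on $\Delta$. This is the maximum of the continuous convex functions $\Lambda G+h_0$ and $\Lambda G+b_l-\omega_l$. Its homogeneous extension is thus a finite member of $\mathcal C$.

*Step 3: a pointwise inequality.* We claim that every probability measure $\rho$ on $\Delta$ with mean $z$ satisfies
$$\int h\,d\rho-h(z)+\gamma(z)\ge0,\tag{2.6}$$
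with equality exactly in the following cases:

- $z\in Z$ and $\rho$ is the unit mass at $z$;
- $z=z^l$ for some $l$, and $\rho$ gives mass $\beta_{lj}$ to $x^{lj}$.

Suppose first that $h(z)=h_0(z)$. Since $h\ge h_0$ and $h_0$ is convex, the left side of (2.6) is at least $\gamma(z)$. Equality in (2.6) forces $z\in Z$. Then $z$ is a vertex of $\Delta$, so $\rho$ is the unit mass at $z$.

Otherwise $h(z)=b_l(z)-\omega_l(z)$ for some $l$. Since $h\ge b_l$, the left side of (2.6) is at least $\omega_l(z)+\gamma(z)=\lambda_lG_l(z)\ge0$. Equality forces $\rho$ to be concentrated on the vertices of $\Sigma_l$ and $G_l(z)$ to vanish. Then $z=z^l$ by (c), and the masses are the $\beta_{lj}$.

Conversely, the first listed case clearly gives equality, and the second does by (2.5). This proves the claim.

*Step 4: uniqueness of the minimizer.* Take
$$v_0=\sum_{z\in W}w_zG(z),\qquad v_1=v_0+\sum_{z\in W}w_z\delta(z).$$
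Every admissible pair has $\mathsf E\gamma(X_0)=\ell(\pi)-cv_0$. Applying (2.6) conditionally on $X_0$ gives
$$\mathsf EF(X_1)-\mathsf EF(X_0)\ge\Lambda(v_1-v_0)-\ell(\pi)+cv_0.\tag{2.7}$$
Equality holds if and only if $X_0\in W$ almost surely and the conditional laws of $X_1$ are those listed in Step 3. By (2.4), such a pair is admissible if and only if $X_0$ takes each value $z\in W$ with probability $w_z$. Thus equality in (2.7) is attained by exactly one law of $(X_0,X_1)$. Under this law, $X_1$ takes $N=|Z|+\sum_l|T_l|$ distinct values.

Finally, consider the laws of admissible martingale pairs in which $X_1$ takes at most $N-1$ values. They form a weakly compact set: $\Delta$ is compact, $G$ is continuous, and both the martingale property and the bound on the support size are preserved under weak limits. If this set is nonempty, the continuous functional $\mathsf EF(X_1)-\mathsf EF(X_0)$ attains its minimum on it, and that minimum is strictly larger than the right side of (2.7). If it is empty, the restricted infimum is $+\infty$. In both cases $N(G)\ge N$. □

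*Proof of Theorem 1.2. Upper bounds.* Start from a system of indecomposable blocks satisfying (2.2). Blocks whose sums lie on the same ray can be united into a single block. This changes neither (1.4) nor the cost, because $F$ and $G$ are linear on rays.

(i) Unite all blocks whose sums are multiples of $\pi$, if there are any. Within the resulting block, assign to each vector the index of one of its maximal coordinates, and add together the vectors with the same index. This preserves $z$, $u_0$ and $u_1$, does not increase $d$, and leaves at most $M$ vectors. By Proposition 1.1 (ii), every other block has at most $M-1$ vectors. The total is at most
$$M+(M+1)(M-1)=M^2+M-1.$$

(ii) There are at most four blocks, and hence at most eight vectors.

Suppose that $S_g\subseteq(0,1]$ or $S_g\subseteq[1,\infty)$. If there were four two-point blocks, Proposition 1.1 (iii) would place all their sums on one closed side of the line $x_1=x_2$. These sums add up to $\pi$, so they would all lie on that line. The vectors in (2.2) would then span a space of dimension at most two, a contradiction. Thus seven vectors suffice in this case.

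Suppose next that $\kappa=|S_g|$ is finite. By Proposition 1.1 (iii), the two-point blocks can be united into at most $\kappa$ blocks. Now multiply each individual vector $y$ of the system by its own factor $t_y\ge0$, and require the sum of each united block to remain on its ray. This imposes at most $\kappa$ linear equations. Subject to them, the cost and the four equations (1.4) are linear in $(t_y)$. By (LP), $\kappa+4$ vectors suffice. This gives $6$ for $\kappa=2$ and $7$ for $\kappa=3$.

If $\kappa=1$, then $G$ is the maximum of two linear forms. Assign to each vector a form that is maximal at it. In the single united block, add together the vectors with the same form, as in (i). Likewise, replace the one-point blocks with the same form by the one-point block of their sum. These operations preserve (1.4), do not increase the cost, and leave at most four vectors.

(iii) The bound $M(M+2)$ has already been proved.

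*Lower bounds in* (i) *and* (iii). Apply Lemma 2.1 with $\gamma\equiv1$, so that $Z=\varnothing$. Let $U_l=\{1,\dots,M\}\setminus\{l\}$, and take
$$z^l=\tfrac12(\pi+\pi_{U_l})\quad(1\le l\le M),\qquad z^{M+1}=\tfrac12(\pi+z^1),\qquad z^{M+2}=\pi.$$
The points $z^1,\dots,z^M$ are linearly independent and have mean $\pi$. Condition (a) follows from
$$z^1+2(z^2+\dots+z^M)+2z^{M+1}+z^{M+2}=(2M+2)\pi.$$
In both cases $G(\pi)<M^{-1}\sum_{l\le M}G(z^l)$. The vectors $(z^l,G(z^l))$ therefore have rank $M+1$, which is (b).

In case (iii), let every $T_l$ be $\{1,\dots,M\}$, and let $G_l$ be $G$ minus a supporting affine function at $z^l$. Conditions (c) and (d) follow from strict convexity. Hence $N(G)\ge M(M+2)$.

In case (i), let $T_l$ be the set of indices of the maximal coordinates of $z^l$. Then $|T_{M+2}|=M$, and all the other $T_l$ have $M-1\ge2$ elements. Condition (c) holds with
$$G_l(x)=\max_ix_i-|T_l|^{-1}\sum_{i\in T_l}x_i.$$
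Condition (d) holds because the $j$th coordinate is the only maximal coordinate of $z^l+t\xi^{lj}$. Hence $N(G)\ge M+(M+1)(M-1)$.

*Lower bounds in* (ii). Identify $\Delta$ with $[0,1]$ through the first coordinate. Then $\pi=1/2$, and $G$ fails to be locally affine at $x\in(0,1)$ exactly when $x/(1-x)\in S_g$.

Call a point of $(0,1)$ *exposed* if some supporting line touches the graph of $G$ only at that point. Every neighbourhood of a point where $G$ is not locally affine contains an exposed point. Indeed, there is a nondegenerate interval of slopes whose supporting lines touch the graph only within that neighbourhood, and at most countably many supporting lines touch it along a segment.

Take the $z^l$ to be exposed points, with $T_l=\{1,2\}$. Then (c) and (d) hold. We choose these points and $\gamma$ as follows.

| Assumption | Exposed points | $\gamma(x)$ | $Z$ | Bound |
|---|---|---|---|---|
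| $\lvert S_g\rvert=1$ | one | $(1-x)G(0)+xG(1)-G(x)$ | $\{0,1\}$ | $4$ |
| $\lvert S_g\rvert=2$ | two | $(1-x)G(0)+xG(1)-G(x)$ | $\{0,1\}$ | $6$ |
| $\lvert S_g\rvert\ge3$ | three | $x$ or $1-x$ | $\{0\}$ or $\{1\}$ | $7$ |
| $\lvert S_g\rvert\ge4$, with points on both sides of $1$ | four, with points on both sides of $1/2$ | $1$ | $\varnothing$ | $8$ |

In the third row, take $\gamma(x)=x$ if one of the chosen points exceeds $1/2$, and $\gamma(x)=1-x$ otherwise. In every row, $W$ has points on both sides of $1/2$, which gives (a). Also $|W|\le4$, and some exposed point of $W$ lies between two other points of $W$. The corresponding three points of the graph are not collinear, which gives (b). Lemma 2.1 now yields the last column. □

*Proof of Theorem 1.3.* (i) Let $x\in\Delta$ and $1\le m\le M$. Form a block from the $m$ vectors obtained by cyclically shifting the first $m$ coordinates of $x/m$. Its sum is $A_mx$. Take its images under all permutations of coordinates, each multiplied by $1/M!$. The resulting blocks have total sum $\pi$, and the totals of $u_1$, $u_0$ and $d$ are, respectively,
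$$G(x),\qquad G(A_mx),\qquad F(x)-F(A_mx).\tag{2.8}$$
Scaling several such families by convex weights and pooling them gives a system again. By Theorem 1.1, $L_{F,G}\le\operatorname{conv}c_F$.

For the reverse inequality it suffices, by homogeneity and convexity, to show that
$$d(B)\ge(\operatorname{conv}c_F)(s,a),\qquad\text{where } s=u_1(B),\ a=u_0(B),$$
for every block $B=(y^1,\dots,y^k)$ with $z=z(B)\in\Delta$.

Rearrange the coordinates of each $y^j$ in nonincreasing order, and let $x$ be the sum of the rearranged vectors. Then $x\in\Delta$ has nonincreasing coordinates, $x_1=s$, and $F(x)\le\sum_jF(y^j)$. Moreover, the sum of any $j$ coordinates of $z$ is at most
$$\min\{ja,\ x_1+\dots+x_j\}.\tag{2.9}$$

The means $a_m=(x_1+\dots+x_m)/m$ are nonincreasing, with $a_1=s\ge a\ge1/M=a_M$. Choose $m<M$ and $\alpha\in[0,1]$ such that $a=\alpha a_m+(1-\alpha)a_{m+1}$, and put
$$z'=\alpha A_mx+(1-\alpha)A_{m+1}x.$$
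The sum of the first $j$ coordinates of $z'$ equals $ja$ for $j\le m$, and equals $x_1+\dots+x_j$ for $j>m$. By (2.9), (M), and the symmetry and convexity of $F$,
$$F(z)\le F(z')\le\alpha F(A_mx)+(1-\alpha)F(A_{m+1}x).$$
Therefore
$$d(B)\ge F(x)-F(z)\ge\alpha c_F(s,a_m)+(1-\alpha)c_F(s,a_{m+1})\ge(\operatorname{conv}c_F)(s,a).$$

(ii) We first show that $c_F\ge c_\varphi$. Let $x\in\Delta$ have nonincreasing coordinates, with $x_1=s$ and $x_1+\dots+x_j=ja$. Then $j\le m=\lfloor1/a\rfloor$ and $s\le ja$. If $j=1$, then $s=a$ and $c_\varphi(s,a)=0$. If $j\ge2$, Jensen's inequality gives
$$F(x)-F(A_jx)\ge\varphi(s)-\varphi(a)+(j-1)\Big[\varphi\Big(a-\frac{s-a}{j-1}\Big)-\varphi(a)\Big].$$
By convexity of $\varphi$, the right side is nonincreasing in $j$, and at $j=m$ it equals $c_\varphi(s,a)$. Thus $c_F\ge c_\varphi$, and (i) gives $L_{F,G}\ge\operatorname{conv}c_\varphi$.

Conversely, let $a\le s\le ma$. Define $x\in\Delta$ to have first coordinate $s$, followed by $m-1$ coordinates equal to $(ma-s)/(m-1)$. If $m<M$, complete it by one coordinate $1-ma$ and zeros. Since $1-ma<a$, the three numbers (2.8) are $s$, $a$ and $c_\varphi(s,a)$. Pooling these families as before gives $L_{F,G}\le\operatorname{conv}c_\varphi$. □

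*Proof of Corollary 1.1.* If $v_0=1/M$, then $X_0=\pi$. In this case $\mathsf I_F(\mathbb E_0)=M\varphi(1/M)$, and every model is at least as informative as $\mathbb E_0$. If $v_1=1$, then $X_1$ takes values in the vertices of $\Delta$. In this case $\mathsf I_F(\mathbb E_1)=\varphi(1)+(M-1)\varphi(0)$, and $\mathbb E_1$ is at least as informative as every model.

On an edge of $D$, the convex envelope depends only on the values on that edge. The function $c_\varphi(\cdot,1/M)$ is already convex, while $c_\varphi(1,a)$ is finite exactly at the points $a=1/m$. Both assertions now follow from Theorem 1.3 (ii). □
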